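# Wald tests for proficiency testing with many laboratories and many levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a proficiency test, $p$ laboratories measure one item at $m$ levels, with about $N$ replicates each. Aoki, Leão, Bustamante and Vilca Labra showed that the Wald statistics for the laboratory biases have chi-square limits when $N\to\infty$ and $m,p$ are fixed. We let $m$ and $p$ vary freely and find the exact range of this theorem. The tests of the individual laboratories are valid if and only if $m/N\to0$, however large $p$ is. The test of the whole group is valid if and only if $(m/\sqrt p+\sqrt p+p/m)/N\to0$. We then show that a Wald statistic based on weighted least squares has a chi-square limit as soon as $Nm\to\infty$, a condition without which no consistent estimator exists. This last result imposes no restriction on $p$ and allows a single replicate.

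*Keywords:* ultrastructural model, incidental parameters, increasing dimension, Wald test, confidence region.

## 1. Introduction

A proficiency testing (PT) program circulates an item among laboratories and compares their results with those of a reference laboratory. Models that use the uncertainty declared by each participant were studied by Pinto et al. (2009) for one reference value, and by Aoki et al. (2020) for an item measured at several levels. In the latter model, replicate $k$ of laboratory $i$ at level $j$ is
$$
Y_{ijk}=\alpha_i+\beta_ix_j+e_{ijk},\qquad i\le p,\quad j\le m,\quad k\le n_i. \tag{1}
$$
The reference laboratory has $(\alpha_1,\beta_1)=(0,1)$. The true values $x_j\sim N(\mu_{x_j},\sigma^2_{x_j})$ and the errors $e_{ijk}\sim N(0,\sigma^2_{ij})$ are independent, and all variances are known.

Building on Sweeting (1980), Aoki et al. (2020, Theorems 3.1, 3.2 and 4.1) obtain the limit laws of the score, the maximum likelihood estimator (MLE) of the biases and the Wald statistics. They keep $m$ and $p$ fixed and let every $n_i$ grow. In practice the replicates need not outnumber the levels or the laboratories: their own data have $m=9$, $p=8$ and $n_1=5$.

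Other regimes have been studied separately in related models. For fixed $p$ and $m\to\infty$, the $x_j$ are incidental parameters (Neyman and Scott, 1948). Gleser (1981) gave the limit theory of total least squares in that case, and Kukush and Van Huffel (2004) proved consistency with elementwise weights. Hawkins and Kraker (2026) use a weighted fit of this kind to compare several instruments, with jackknife standard errors. For a parameter of fixed dimension, conditions comparing the number of strata with their size appear in Li et al. (2003) and Sartori (2003).

When both $m$ and $p$ grow, (1) is a one-factor model. The normal limit of Bai (2003) for the loadings requires $\sqrt m/p\to0$, and Chen et al. (2021) treat likelihood estimators with $m$ and $p$ of the same order. Koltchinskii and Xia (2016) treat normal errors of equal variance. Yan et al. (2024) and Fan et al. (2024) allow unequal variances for spectral estimators, under signal conditions involving logarithms of the dimensions. Huang and Gu (2026) obtain rowwise limits whose variance is the one for a known factor. To our knowledge, no earlier result covers all relative sizes of $m$, $p$ and the $n_i$ with variances depending on both laboratory and level.

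Our first goal is to decide exactly when the tests of Aoki et al. are valid. Let $n=\sum_i n_i$ and $N=n/p$, and suppose that $N\to\infty$. The individual tests have their nominal limit if and only if $m/N\to0$ (Theorem 4.1). The group test has its nominal limit if and only if
$$
\frac1N\Big(\frac m{\sqrt p}+\sqrt p+\frac pm\Big)\to0 \tag{2}
$$
(Theorem 4.2). Thus too few levels can be as harmful as too many.

Our second goal is to remove the restrictions on the individual tests. Deleting the log-determinant from the likelihood gives the classical weighted least squares estimator. We prove a linear expansion for it with remainder $O_p(1/(Nm))$, uniformly in $p$, assuming only four moments of the errors (Theorem 3.1). In model (1), its Wald statistic is then asymptotically chi-square whenever $Nm\to\infty$ (Theorem 4.3).

Section 2 describes the model and Section 3 develops the asymptotic theory. Section 4 treats the tests, Section 5 illustrates the conditions, and Section 6 discusses the results. Three technical lemmas are proved in the Appendix.

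## 2. The model

Let $m,p\ge2$, $\theta_i=(\alpha_i,\beta_i)^T$ and $\theta=(\theta_2,\dots,\theta_p)$. The cell means at level $j$ form the vector $\bar Y_j=\alpha+x_j\beta+e_j\in\mathbb R^p$, whose error $e_{ij}$ has variance $1/w_{ij}$, where $w_{ij}=n_i/\sigma_{ij}^2$. Put $\langle y,z\rangle_j=\sum_iw_{ij}y_iz_i$, with norm $|\cdot|_j$. We write $|\cdot|$ for Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Define
$$
F(\theta)=\frac12\sum_j\min_t|\bar Y_j-\alpha-t\beta|_j^2,\qquad
\Pi(\theta)=\frac12\sum_j\log\big(1+\sigma_{x_j}^2|\beta|_j^2\big),
$$
and let $\hat x_j(\theta)$ be the minimizing $t$. Up to a constant, the negative log-likelihood of (1) is
$$
F(\theta)+\Pi(\theta)+\frac12\sum_j\frac{(\hat x_j(\theta)-\mu_{x_j})^2}{\sigma_{x_j}^2+|\beta|_j^{-2}}.
$$
Hence the MLE $\hat\theta$ minimizes the coercive function $F+\Pi$. The bias block of the observed information, which Aoki et al. use in their tests, is
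$$
\tilde J=\big(\nabla^2F+\nabla^2\Pi+\Omega\big)(\hat\theta),\qquad
\Omega=\sum_j\frac{\nabla\hat x_j\nabla\hat x_j^T}{\sigma_{x_j}^2+|\beta|_j^{-2}}. \tag{3}
$$

The function $F$ depends only on the line $\{\alpha+t\beta:t\in\mathbb R\}$, and it attains a minimum over all lines in $\mathbb R^p$. The least squares estimator $\check\theta$ is the parameter of a minimizing line. We shall see that this line has a parameter with probability tending to one.

We condition on $x=(x_1,\dots,x_m)$ and consider arbitrary sequences of designs and parameters such that, for a fixed $L$:

- **(C1)** $n_i/N$, $\sigma_{ij}^2$, $\sigma_{x_j}^2$ and $|\beta_i|$ lie in $[1/L,L]$, and $|\alpha_i|\le L$.
- **(C2)** $m^{-1}\sum_jx_j^4\le L$ and $m^{-1}\sum_j(x_j-\bar x)^2\ge1/L$.
- **(C3)** The $e_{ijk}$ are independent, with mean zero, variance $\sigma_{ij}^2$ and $\mathbb Ee_{ijk}^4\le L\sigma_{ij}^4$.

Throughout, $M:=Nm\to\infty$. This is necessary for consistency, since under normal errors a unit change in $\alpha_i$ has Kullback–Leibler divergence $\sum_jw_{ij}/2=O(M)$. Normality is assumed only where stated. The positive constants $c,C$ do not change along the sequence, and laboratory indices may vary along it.

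Because the sequences are arbitrary, the conclusions are uniform over (C1)–(C3). The chi-square limits therefore also hold unconditionally whenever (C2) holds with probability close to one for large $L$. This includes the setting of Aoki et al.

### 2.1. Coordinates for the line

From now on, $\alpha,\beta,\theta$ denote the true values. The constraint on laboratory 1 makes the information matrix ill-conditioned for large $p$, so we use redundant coordinates. Let $u=(u_1,\dots,u_p)\in\mathbb R^{2p}$, with $u_i=(a_i,b_i)^T$, represent the line $\{\alpha+a+t(\beta+b)\}$. If $b_1\ne-1$, its parameter $\theta(u)$ is given by
$$
\beta(u)=\frac{\beta+b}{1+b_1},\qquad \alpha(u)=\alpha+a-a_1\beta(u). \tag{4}
$$
The derivative of $\theta(u)$ at zero is the map $(\mathcal Cu)_i=u_i-\beta_iu_1$, $i\ge2$. We set
$$
[u]=|u|/\sqrt p,\qquad \mathcal U=\Big\{u:\sum_i\beta_iu_i=0\Big\}.
$$

We regard $F$, $\Pi$ and $\hat x_j$ as functions of $u$, and form $\Omega(u)$ as in (3) with gradients in $u$. Put $f_j=(1,x_j)^T$, $f'=(0,1)^T$, $d_j=a+x_jb$, $\omega_j=|\beta|_j^2$ and
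$$
\xi_j(u)=\langle\beta+b,e_j-d_j\rangle_j/|\beta+b|_j^2 .
$$
Then $\hat x_j(u)=a_1+(1+b_1)(x_j+\xi_j(u))$, and
$$
F(u)=\frac12\sum_j\big\{|e_j-d_j|_j^2-|\beta+b|_j^2\,\xi_j(u)^2\big\}, \tag{5}
$$
$$
G_i(u):=-\nabla_iF(u)=\sum_jw_{ij}\big\{e_{ij}-f_j^Tu_i-(\beta_i+b_i)\xi_j(u)\big\}\big\{f_j+\xi_j(u)f'\big\}. \tag{6}
$$

Let $\xi_j^0=\xi_j(0)$ and $r_{ij}=e_{ij}-\beta_i\xi_j^0$. The score $S=G(0)$ splits as $S^0+S^1$, where
$$
S_i^0=\sum_jw_{ij}r_{ij}f_j,\qquad S_i^1=\sum_jw_{ij}r_{ij}\xi_j^0f'.
$$
The log-determinant contributes the deterministic vector $g=-\nabla\Pi(0)$, with blocks
$$
g_i=\sum_j\frac{\sigma_{x_j}^2\omega_j}{1+\sigma_{x_j}^2\omega_j}\Big(\mathbf 1_{i=1}-\frac{w_{ij}\beta_i}{\omega_j}\Big)f'=m\mathbf 1_{i=1}f'+O(m/p). \tag{7}
$$
The vectors $S^0,S^1,g$ lie in $\mathcal U$, and $cm\le|g_1|\le|g|\le Cm$.

Finally, define the symmetric matrix $W=W(\beta,x)$ by
$$
u^TW(\beta,x)u=\sum_j\min_t|a+x_jb-t\beta|_j^2,
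$$
and put $W^*=W(\beta,x+\xi^0)$. We write $\tilde W$, $\tilde S$ and $\tilde g$ when the entries of laboratory 1 are deleted. Under normal errors, $\tilde W$ is the Fisher information for $\theta$ with $x$ as a nuisance parameter.

## 3. Asymptotic theory

Write $W=A-B$, where $A$ is block diagonal and
$$
A_i=\sum_jw_{ij}f_jf_j^T,\qquad B_{il}=\sum_j\frac{w_{ij}w_{lj}\beta_i\beta_l}{\omega_j}f_jf_j^T .
$$
The first lemma says that the Moore–Penrose inverse $W^+$ is nearly block diagonal. This is what makes our bounds uniform in $p$.

**Lemma 3.1.** *The kernel of $W$ is $\mathcal U^\perp$, and its other eigenvalues lie in $[cM,CM]$. Moreover,*
$$
\big|W^+_{il}-\mathbf 1_{i=l}A_i^{-1}\big|\le \frac C{Mp},\qquad
|(W^+z)_i|\le\frac CM\Big(|z_i|+\frac1p\sum_l|z_l|\Big). \tag{8}
$$
*We also have $\mathcal CW^+z=\tilde W^{-1}\tilde z$ for $z\in\mathcal U$, and $\mathcal CW^+\mathcal C^T=\tilde W^{-1}$.*

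*Proof.* Let $P$ be the orthogonal projector onto $\mathcal U$, with blocks $(\mathbf 1_{i=l}-\beta_i\beta_l/|\beta|^2)I_2$. By (C2), the eigenvalues of $m^{-1}\sum_jf_jf_j^T$ lie in $[c,C]$. Hence $u^TWu\asymp M|Pu|^2$, the eigenvalues of $A_i$ are of order $M$, and $|B_{il}|\le CM/p$.

The identity $WW^+=P$ gives $W^+=A^{-1}(P+BW^+)$. Substituting its transpose on the right, we get
$$
W^+=A^{-1}P+A^{-1}(BP+BW^+B)A^{-1}.
$$
Each block row of $B$ has norm at most $CM/\sqrt p$, so the blocks of $BW^+B$ are $O(M/p)$. The blocks of $BP$ are also $O(M/p)$. This proves (8). The last assertions follow from $W=\mathcal C^T\tilde W\mathcal C$, since $\mathcal C^T$ is a bijection onto $\mathcal U$ with inverse $z\mapsto\tilde z$. ∎

Put $J=\nabla^2F(0)$ and
$$
\tau_j=1+|x_j|+\frac{|e_j|}{\sqrt p},\qquad
\Lambda_i=\frac1m\sum_j\tau_j(\tau_j+|e_{ij}|),\qquad
\Gamma_i^2=\frac pM\sum_l|J_{il}-W_{il}|^2 .
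$$

**Lemma 3.2.**

(a) *$S^0$ and $S^1$ have mean zero, $\operatorname{Cov}S^0=W$, and $\mathbb E|S_i^1|^2\le CM/n$.*

(b) *$\mathbb E\Lambda_i^2+\mathbb E\Gamma_i^2\le C$. In particular, $\|J-W\|=O_p(\sqrt M)$.*

(c) *If $y\in\mathcal U$ is nonrandom and $y^TWy=1$, then $y^TS^0\Rightarrow N(0,1)$.*

(d) *Under normal errors, the law of $S$ given $\xi^0$ is $N(0,W^*)$.*

**Lemma 3.3.** *Let $[u]\le1/(2L)$.*

(a) *We have $|\xi_j(u)-\xi_j^0|\le C\tau_j[u]$ and*
$$\|\nabla^2F(u)-J\|+\|W(\beta+b,x+\xi(u))-W^*\|\le CM\Lambda_1[u].$$

(b) *We have $|G_i(u)-S_i+(Ju)_i|\le CM\Lambda_i[u](|u_i|+[u])$.*

(c) *If also $|u_1|\le1/2$, then for all $y,z$,*
$$|y^T\nabla^2\Pi(u)z|+|y^T\Omega(u)z|\le Cm\Lambda_1(|y_1|+[y])(|z_1|+[z]).$$

We treat the two estimators together. Let $\iota=0$ for least squares. Let $\iota=1$ for the MLE, and in that case assume $N\to\infty$. Put
$$
\Psi=F+\iota\Pi,\qquad \delta=M^{-1/2}+\iota/N,\qquad u^*=W^+(S+\iota g).
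$$

**Lemma 3.4.** *With probability tending to one, the line minimizing $\Psi$ has a representative $\hat u\in\mathcal U$, and $[\hat u]=o_p(1)$. If $\iota=1$, then also $\hat u_1=o_p(1)$.*

*Proofs of Lemmas 3.2–3.4.* See the Appendix.

**Theorem 3.1.** *For every sequence of laboratories $i\ge2$, and with no condition on $p$:*

(a) *$\check\theta_i-\theta_i=(\tilde W^{-1}\tilde S)_i+O_p(M^{-1})$.*

(b) *If $N\to\infty$, then $\hat\theta_i-\theta_i=\big(\tilde W^{-1}(\tilde S+\tilde g)\big)_i+O_p(M^{-1}+N^{-2})$.*

(c) *$|\hat\theta-\theta|^2/p\to0$ in probability if and only if $N\to\infty$.*

*Proof.* Since $\Psi$ depends only on the line, its gradient at $\hat u$ vanishes in all $2p$ coordinates. Thus
$$
S+\iota g=\int_0^1\nabla^2\Psi(t\hat u)\,\hat u\,dt. \tag{9}
$$
By Lemmas 3.2–3.4,
$$
\sup_{0\le t\le1}\|\nabla^2\Psi(t\hat u)-W\|=O_p(M)(\delta+[\hat u])=o_p(M).
$$
Multiplying (9) by $\hat u^T$ shows that $M|\hat u|\le C|S+\iota g|$ with probability tending to one. Since $\mathbb E|S|^2\le CMp$,
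$$
M|\hat u|^2=O_p\Big(p+\frac{\iota m}N\Big),\qquad [\hat u]^2=O_p\Big(\frac1M+\frac\iota{N^2p}\Big). \tag{10}
$$
In particular $[\hat u]=O_p(\delta)$. Using (9) again,
$$
\sup_{0\le t\le1}\|\nabla^2\Psi(t\hat u)-W\|=O_p(M\delta),\qquad |\hat u-u^*|=O_p(\delta)|\hat u|. \tag{11}
$$

We now pass to single blocks. We have $\hat u-u^*=W^+z$, where
$$
z=(W-J)\hat u+\{G(\hat u)-S+J\hat u\}-\iota\{\nabla\Pi(\hat u)-\nabla\Pi(0)\}.
$$
Lemma 3.3 gives
$$
\frac{|z_l|}M\le\frac{\Gamma_l[\hat u]}{\sqrt M}+C\Lambda_l[\hat u](|\hat u_l|+[\hat u])+\frac{C\iota\Lambda_1}N(|\hat u_1|+[\hat u]). \tag{12}
$$
Insert this in (8), and bound the average over $l$ by the Cauchy–Schwarz inequality and Lemma 3.2(b). The result is
$$
|\hat u_i-u_i^*|\le O_p(\delta)\big(|\hat u_i|+|\hat u_1|+[\hat u]\big).
$$
By (7), (8) and Lemma 3.2(a), $u_i^*=O_p(\delta)$. Taking first $i=1$ and then a general $i$, we conclude that
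$$
\hat u_i=O_p(\delta),\qquad \hat u_i-u_i^*=O_p(\delta^2). \tag{13}
$$
In particular $\hat b_1\ne-1$ with probability tending to one. By (4), $\theta_i(\hat u)-\theta_i=(\mathcal Cu^*)_i+O_p(\delta^2)$. Lemma 3.1 now gives (a) and (b).

Sufficiency in (c) follows from (4), (10) and (13). Conversely, suppose that $|\hat\theta-\theta|^2/p\to0$ in probability. Represent $\hat\theta$ by the vector $u$ with $u_1=0$, so that $[u]=o_p(1)$. Then $|(Wu)_1|=|(Bu)_1|\le CM[u]$, and Lemmas 3.2 and 3.3(b) give $G_1(u)=o_p(M)$. On the other hand, $G_1(u)=\nabla_1\Pi(u)$. By the first formula in (7), evaluated at $\beta+b$, this has norm at least $cm$ with probability tending to one. Hence $1/N=m/M\to0$. ∎

As covariance estimator for $\check\theta$ we take
$$
\check V=\check J^{-1}\,\tilde W\big(\check\beta,\hat x(\check\theta)\big)\,\check J^{-1},\qquad \check J=\nabla_\theta^2F(\check\theta).
$$
Its target is $V=\mathcal CW^+W^*W^+\mathcal C^T$.

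**Lemma 3.5.** *For all sequences $i,l\ge2$:*

(a) *If $N\to\infty$, then $(\tilde J^{-1})_{il}=(\tilde W^{-1})_{il}+o_p(1/M)$.*

(b) *$\check V_{il}=V_{il}+O_p(M^{-3/2})$. Also $\|W^*\|=O_p(M)$, and $W^*\ge cM$ on $\mathcal U$ with probability tending to one.*

(c) *If $n\to\infty$, then $V_{il}=(\tilde W^{-1})_{il}+o_p(1/M)$.*

*Proof.* Let $\hat{\mathcal C}$ be the derivative of (4) at $\hat u$. Its block row $i$ involves only $\hat u_1$ and $\hat u_i$, and differs from that of $\mathcal C$ by $O(|\hat u_1|+|\hat u_i|)$. Put $\mathcal J=\nabla^2\Psi(\hat u)+\iota\Omega(\hat u)$. By (11) and Lemma 3.3(c),
$$
\|\mathcal J-W\|=O_p(M\delta). \tag{14}
$$
So, with probability tending to one, $P\mathcal JP$ is positive definite on $\mathcal U$. Its inverse $\mathcal J^-$ on that space satisfies $\|\mathcal J^--W^+\|=O_p(\delta/M)$.

Let $\iota=1$. The gradient of $\Psi$ vanishes at $\hat\theta$, so the chain rule gives $\mathcal J=\hat{\mathcal C}^T\tilde J\hat{\mathcal C}$. Hence $\hat{\mathcal C}$ is bijective on $\mathcal U$ and $\tilde J^{-1}=\hat{\mathcal C}\mathcal J^-\hat{\mathcal C}^T$. This proves (a).

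Let $\iota=0$. In the same way, $\check J^{-1}=\hat{\mathcal C}\mathcal J^-\hat{\mathcal C}^T$. If $(\dot\alpha,\dot\beta)=\hat{\mathcal C}(\dot a,\dot b)$, differentiation of (4) shows that $\dot\alpha+\hat x_j\dot\beta$ and $\dot a+(x_j+\xi_j(\hat u))\dot b$ differ by a multiple of $\check\beta$. Therefore
$$
\check V=\hat{\mathcal C}\mathcal J^-\,W\big(\beta+\hat b,x+\xi(\hat u)\big)\,\mathcal J^-\hat{\mathcal C}^T, \tag{15}
$$
and by Lemma 3.3(a) the middle factor is within $O_p(\sqrt M)$ of $W^*$.

Next, $\mathbb E(\xi_j^0)^2\le C/n$, so $\|W^*-W\|=O_p(M/\sqrt n)$. This proves (c) and the first two assertions of (b). Finally, put $f_j^*=f_j+\xi_j^0f'$. The matrix $m^{-1}\sum_jf_j^*f_j^{*T}$ is the sum of $m^{-1}\sum_jf_jf_j^T$, a positive semidefinite matrix and a term $O_p((nm)^{-1/2})$. This gives the lower bound on $W^*$. ∎

## 4. Tests of equivalence among laboratories

Let $h$ be a fixed continuously differentiable $\mathbb R^r$-valued function of the biases of a fixed number of laboratories. Let $H(\theta)$ be its $2(p-1)\times r$ derivative matrix, and assume that the smallest singular value of $H=H(\theta)$ is at least $1/L$. The statistic of Aoki et al. (2020, Theorem 4.1) is
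$$
Q_w=\{h(\hat\theta)-h(\theta)\}^T\{H(\hat\theta)^T\tilde J^{-1}H(\hat\theta)\}^{-1}\{h(\hat\theta)-h(\theta)\}.
$$
For $h(\theta)=\theta_i$ we call it $Q_{wi}$. It gives the test of $(\alpha_i,\beta_i)=(0,1)$ and the confidence ellipse of laboratory $i$.

**Theorem 4.1.** *Let $N\to\infty$, with $m$ and $p$ arbitrary, and put $\zeta=(H^T\tilde W^{-1}H)^{-1/2}H^T\tilde W^{-1}\tilde g$. Then $|\zeta|^2\le Cm/N$, and*
$$
Q_w=|Z_r+\zeta|^2+o_p(1+m/N),\qquad Z_r\Rightarrow N(0,I_r). \tag{16}
$$
*In particular, $Q_w\Rightarrow\chi_r^2$ if $m/N\to0$. Conversely, if $Q_{wi}\Rightarrow\chi_2^2$ for every sequence $i$, then $m/N\to0$.*

*Proof.* By Lemma 3.1, the eigenvalues of $H^T\tilde W^{-1}H$ are of order $1/M$. By (7), (8) and Lemma 3.2(a),
$$
(\tilde W^{-1}\tilde S^1)_i=O_p\big((Mn)^{-1/2}\big),\qquad
(\tilde W^{-1}\tilde g)_i=-\beta_i\,mA_1^{-1}f'+O\big(1/(Np)\big). \tag{17}
$$
The second relation bounds $\zeta$. Define $Z_r$ like $\zeta$, with $\tilde S^0$ in place of $\tilde g$. It is asymptotically standard normal by Lemma 3.2(c). Theorem 3.1(b) gives
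$$
h(\hat\theta)-h(\theta)=H^T\tilde W^{-1}(\tilde S^0+\tilde g)+o_p(\delta).
$$
Since $M\delta^2\le2(1+m/N)$, Lemma 3.5(a) yields (16).

For the converse, suppose that along a subsequence $m/N$ has a limit in $(0,\infty]$ and $p$ is either constant or tends to infinity. If $p\to\infty$, then (17) gives $|(\tilde W^{-1}\tilde g)_i|\ge c/N$ for every $i$. If $p$ is constant, the same bound holds for some $i$, because $|\tilde g|\ge cm$ and $\|\tilde W\|\le CM$. For such $i$ we have $|\zeta|^2\ge cm/N$. By (16), along a further subsequence $Q_{wi}$ either has a noncentral chi-square limit or tends to infinity in probability. ∎

The group of all participants is assessed with
$$
Q_{\rm all}=(\hat\theta-\theta)^T\tilde J(\hat\theta-\theta).
$$
Its degrees of freedom grow with $p$, and a first-order expansion is no longer enough. Let $v=(A_1^{-1})_{22}$, which is of order $1/M$. This is the variance that the fitted slope of the reference laboratory would have if $x$ were known.

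**Theorem 4.2.** *Let the errors be normal and $N\to\infty$. Then*
$$
\sup_t\big|\mathbb P(Q_{\rm all}\le t)-\mathbb P(\chi^2_{2(p-1)}\le t)\big|\to0
$$
*if and only if (2) holds. If $p\to\infty$, then, whether or not (2) holds,*
$$
Q_{\rm all}=X+2p\sqrt v\,Z+v\,m(m+2p)+o_p(\Delta),\qquad \Delta=\sqrt p+\frac p{\sqrt M}+\frac{m+p}N, \tag{18}
$$
*where $Z\sim N(0,1)$ and $X-Z^2\sim\chi^2_{2p-3}$ are independent.*

*Proof.* By passing to subsequences, we may assume that $p$ is constant or tends to infinity. For constant $p$, condition (2) says that $m/N\to0$. The claim then follows from (16) with $h(\theta)=\theta$, since $|\zeta|^2=g^TW^+g\asymp m/N$.

Let $p\to\infty$ and $\iota=1$. Put $T=p+m/N$, so that $\delta T=O(\Delta)$ and $\Delta\to\infty$. Let $u^0=W^+S^0$, with slope coordinates $b_i^0$. The variable $X=S^{0T}W^+S^0$ is the squared length of a standard normal vector in $\mathcal U$. Let $Z$ be $b_1^0$ divided by its standard deviation. Then $Z$ is one coordinate of that vector, which gives the stated joint law. By (10), (11) and Lemma 3.2(a),
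$$
M|\hat u|^2=O_p(T),\qquad M|\hat u-u^0|^2=O_p(\delta^2T+m/N)=O_p(\Delta). \tag{19}
$$

*Step 1: the change of coordinates.* Define $y$ by $y_i=\hat b_i\hat u_1$. The derivative of (4) is
$$
\dot\beta=\frac{\dot b-\dot b_1\beta(u)}{1+b_1},\qquad \dot\alpha=\dot a-\dot a_1\beta(u)-a_1\dot\beta .
$$
Substituting $(\dot a,\dot b)=(a+a_1b,(1+b_1)b)$ at $u=\hat u$ gives exactly $\hat{\mathcal C}(\hat u+y)=\hat\theta-\theta$. Since $|y|=O_p(\delta)|\hat u|$, (14) gives
$$
Q_{\rm all}=(\hat u+y)^T\mathcal J(\hat u+y)=\hat u^T\mathcal J\hat u+2y^TW\hat u+O_p(\delta^2T).
$$
By (19),
$$
y^TW\hat u=\hat u_1^T\sum_ib_i^0S_i^0+O_p(\delta\sqrt{T\Delta}).
$$
Both remainders are $o_p(\Delta)$.

Since $\mathbb ES^0u^{0T}=P$, the last sum has mean $(p-1)f'$. Its coordinates are quadratic forms of bounded operator norm in a standard normal vector of dimension $2(p-1)$, so they have variance $O(p)$. Also, (7), (8) and (13) give $\hat b_1=\sqrt vZ+vm+o_p(\delta)$. As $p\delta\le\Delta$,
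$$
Q_{\rm all}=\hat u^T\mathcal J\hat u+2p\sqrt vZ+2vmp+o_p(\Delta). \tag{20}
$$

*Step 2: the curvature in the direction $\hat u$.* We show that
$$
\rho(t):=\hat u^T\{\nabla^2F(t\hat u)-W\}\hat u=o_p(\Delta)\quad\text{uniformly in }t\in[0,1]. \tag{21}
$$
With $b$ and $d_j$ evaluated at $\hat u$, put
$$
\psi_j=\frac{\langle\beta,d_j\rangle_j}{\omega_j},\quad
\eta_j=\frac{\langle b,e_j\rangle_j}{\omega_j},\quad
\nu_j=\frac{\langle b,d_j\rangle_j}{\omega_j},\quad
k_j(t)=\frac{\omega_j}{|\beta+tb|_j^2}.
$$
By (5),
$$
\rho(t)=-\frac12\frac{d^2}{dt^2}\sum_j\omega_j\Big\{k_j(t)(\xi_j^0-t\psi_j+t\eta_j-t^2\nu_j)^2-(\xi_j^0-t\psi_j)^2\Big\}.
$$
Here $k_j-1$ and $k_j'$ are $O([\hat u])$, and $k_j''=O([\hat u]^2)$. Write $|z|_\omega^2=\sum_j\omega_jz_j^2$ and $s=|\eta|_\omega+|\nu|_\omega$. Then
$$
|\rho(t)|\le C\Big\{s\big(|\xi^0|_\omega+|\psi|_\omega+s\big)+[\hat u]|\psi|_\omega\big(|\psi|_\omega+|\xi^0|_\omega\big)+[\hat u]^2|\xi^0|_\omega^2\Big\}. \tag{22}
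$$

We bound the factors in turn. First, $\mathbb E|\xi^0|_\omega^2=m$, and $m[\hat u]^2=o_p(\Delta)$ by (10). Second, $\mathbb Eu^{0T}Bu^0=\operatorname{tr}(BW^+)\le C$, so (19) gives $|\psi|_\omega^2=\hat u^TB\hat u=O_p(\Delta)$.

Third, the matrix $\mathsf E=(w_{ij}e_{ij})$ satisfies $\|\mathsf E\|^2=O_p(N(m+p))$, by (25) in the Appendix. We have
$$
|\eta|_\omega^2\le C\|\mathsf E\|^2[\hat u]^2/N,\qquad |\nu|_\omega^2\le CM|\hat u|^2[\hat u]^2 .
$$
Thus $s^2=O_p(m+p)[\hat u]^2$, and (10) gives
$$
s^2=O_p\Big(\frac1N+\frac pM+\frac\Delta{Np}\Big)=o_p(\Delta),\qquad ms^2=O_p\Big(\Delta+\frac{\Delta^2}p\Big)=o_p(\Delta^2).
$$
Every term in (22) is therefore $o_p(\Delta)$, which proves (21).

*Step 3: the leading term.* By Lemma 3.3(c), the quadratic forms of $\nabla^2\Pi(t\hat u)$ and $\Omega(\hat u)$ at $\hat u$ are $O_p(m\delta^2)=o_p(\Delta)$. Hence (21) and (9) give
$$
\hat u^T\mathcal J\hat u=\hat u^TW\hat u+o_p(\Delta),\qquad \hat u^TW(u^*-\hat u)=o_p(\Delta).
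$$
By (11), $M|\hat u-u^*|^2=O_p(\delta^2T)$. It follows that $\hat u^T\mathcal J\hat u=u^{*T}Wu^*+o_p(\Delta)$.

Now $g^TW^+S^0=O_p(\sqrt{m/N})$ and $S^{1T}W^+S^1=O_p(1/N)$. Also $g^TW^+g=vm^2+O(m/(Np))$, by (7) and (8). Therefore
$$
u^{*T}Wu^*=X+vm^2+o_p(\Delta).
$$
Together with (20), this proves (18).

*Step 4: the criterion.* Under (2), we have $\Delta\sim\sqrt p$ and $Q_{\rm all}=X+o_p(\sqrt p)$. Since $(X-2(p-1))/(2\sqrt p)\Rightarrow N(0,1)$, the Kolmogorov distance tends to zero.

If (2) fails, choose a subsequence along which its left side stays away from zero and
$$
\sqrt p/\Delta\to c_1,\qquad p\sqrt v/\Delta\to c_2,\qquad vm(m+2p)/\Delta\to c_3 .
$$
Since $v\asymp1/M$, we have $c_2+c_3>0$. After subtracting $2(p-1)$ and dividing by $\Delta$, the limit law of $Q_{\rm all}$ is $N(c_3,4c_1^2+4c_2^2)$, while that of $X$ is $N(0,4c_1^2)$. These laws differ, so the distance does not tend to zero. ∎

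The term $2p\sqrt vZ$ comes from Step 1, and reflects the known dependence of Wald statistics on the parametrization (Gregory and Veall, 1985). When (2) fails, the group can be tested with $\tilde S^T\tilde W(\beta,x+\xi^0)^{-1}\tilde S$, where $x+\xi^0=\hat x(\theta)$ is observed under the null hypothesis. This is exactly $\chi^2_{2(p-1)}$ by Lemma 3.2(d), an argument due to Kleibergen (2002).

For hypotheses that leave other biases unknown, let $\check Q$ and $\check Q_i$ be the statistics $Q_w$ and $Q_{wi}$ with $(\hat\theta,\tilde J^{-1})$ replaced by $(\check\theta,\check V)$.

**Theorem 4.3.** *Let $Nm\to\infty$, with no other condition on $N$, $m$ or $p$.*

(a) *Under normal errors, $\check Q\Rightarrow\chi_r^2$. If $h$ is linear, $\check Q$ differs from an exactly $\chi_r^2$ variable by $O_p((Nm)^{-1/2})$.*

(b) *If also $n\to\infty$, then $\check Q\Rightarrow\chi_r^2$ without normality, and*
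$$(H^T\tilde W^{-1}H)^{-1/2}\{h(\check\theta)-h(\theta)\}\Rightarrow N(0,I_r).$$
*Thus $h(\check\theta)$ attains the information bound of the normal model.*

*Proof.* Put $R=H^T\mathcal CW^+S$. By Theorem 3.1(a) and Lemma 3.5(b),
$$
\check Q=R^T(H^TVH)^{-1}R+o_p(1),
$$
and the remainder is $O_p(M^{-1/2})$ for linear $h$. Under normal errors, Lemma 3.2(d) shows that $R$ is $N(0,H^TVH)$ given $\xi^0$. This proves (a). If $n\to\infty$, the contribution of $S^1$ to $R$ is $O_p((Mn)^{-1/2})$, by (8). Part (b) then follows from Lemmas 3.2(c) and 3.5(c). ∎

A PT report displays the ellipses of all participants together. The next corollary justifies the Bonferroni correction when there are very many of them.

**Corollary 4.1.** *Let the errors be normal and $(\log p)^3/(Nm)\to0$. For every $\gamma\in(0,1)$,*
$$
\limsup\mathbb P\Big(\max_{i\ge2}\check Q_i>2\log\frac{p-1}\gamma\Big)\le\gamma .
$$

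*Proof.* Put $\ell=2+\log p$. A polynomial of degree $d$ in normal variables has $L^q$ norm at most $(q-1)^{d/2}$ times its $L^2$ norm, for $q\ge2$ (Janson, 1997, Theorem 5.10). Apply this with $q=\ell$ to the entries of $J-W$ and to the $e_{ij}$. Minkowski's inequality gives
$$
\max_i\Gamma_i=O_p(\ell),\qquad \max_i\frac1m\sum_je_{ij}^2=O_p(\ell).
$$
Hence $\max_i\Lambda_i=O_p(\sqrt\ell)$. Lemma 3.2(d) gives $\max_i|u_i^*|=O_p(\sqrt{\ell/M})$.

Now (8) and (12) yield $\max_i|\hat u_i-u_i^*|=O_p(\ell/M)$, and (15) yields $\max_i|\check V_{ii}-V_{ii}|=O_p(\sqrt\ell M^{-3/2})$. Each variable $X_i=(\mathcal Cu^*)_i^TV_{ii}^{-1}(\mathcal Cu^*)_i$ is exactly $\chi_2^2$, and by (4),
$$
\max_i|\check Q_i-X_i|=O_p(\ell^{3/2}M^{-1/2})=o_p(1).
$$
Since $\mathbb P(X_i>t)=e^{-t/2}$, the probability in the statement is at most $\gamma e^{\epsilon/2}+o(1)$ for every $\epsilon>0$. ∎

## 5. Application

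Expansion (18) gives the size of the group test outside its range of validity. Take unit error variances, $n_i=N$, and true values with empirical variance one, so that $v=1/(Nm)$.

- If $m=p=N^2$, the statistic is shifted by $1.5$ standard deviations. The nominal 5% test has limiting size about $0.44$.
- If $m$ is fixed and $p=Nm$, the variance is doubled. The limiting size is about $0.12$, although every individual test is valid.

For the engine data of Aoki et al. (2020), replacing $x_j$ by the reference means gives $v\approx5.5\times10^{-6}$. Then $2p\sqrt v\approx0.04$ and $vm(m+2p)\approx0.001$, whereas $\chi^2_{14}$ has standard deviation $5.3$. These values suggest that both effects are negligible there, because the levels are widely spread compared with the errors.

## 6. Discussion

The chi-square limits of Aoki et al. can fail for two reasons. The log-determinant biases the MLE by an amount of order $1/N$, which more levels do not reduce. In addition, the error in the reference slope rescales the group statistic and is therefore multiplied by $p$. Least squares removes the first effect, and the second does not affect hypotheses about a bounded number of laboratories.

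We have assumed known variances and comparable numbers of replicates. The two criteria for the original tests are stated for $N\to\infty$, since the MLE is otherwise inconsistent. Theorem 4.2 and Corollary 4.1 require normal errors, as does Theorem 4.3 when $n$ is bounded. We have not studied small-sample accuracy by simulation.

## Appendix

Let $K_j(\phi)$ be the matrix of the quadratic form $z\mapsto\min_t|z-t\phi|_j^2$. Then $W(\beta,x)=\sum_jK_j(\beta)\otimes f_jf_j^T$.

### A.1. Proof of Lemma 3.2

By (C3), $\mathbb Ee_{ij}^4\le C/N^2$ and $\mathbb E(\xi_j^0)^4\le C/n^2$. Direct calculation gives
$$
\mathbb E(\xi_j^0)^2=\frac1{\omega_j},\qquad \mathbb Er_{ij}\xi_j^0=0,\qquad \mathbb Er_{ij}r_{lj}=\frac{\mathbf 1_{i=l}}{w_{ij}}-\frac{\beta_i\beta_l}{\omega_j}. \tag{23}
$$
So the vector $(w_{ij}r_{ij})_i$ has covariance $K_j(\beta)$. Independence over $j$ gives (a). Under normality, $r_j$ and $\xi_j^0$ are independent, which gives (d).

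The bound on $\Lambda_i$ follows from Jensen's inequality and (C2). For $\Gamma_i$, put $f_j^*=f_j+\xi_j^0f'$ and $q_{ij}=\beta_if_j^*-r_{ij}f'$. Then $\nabla_l\xi_j(0)=-w_{lj}q_{lj}/\omega_j$, and (6) gives
$$
J_{il}=\sum_j\Big\{\mathbf 1_{i=l}w_{ij}f_j^*f_j^{*T}-\frac{w_{ij}w_{lj}}{\omega_j}q_{ij}q_{lj}^T\Big\}. \tag{24}
$$
By (23), $\mathbb EJ=W$. The $j$th summand, minus its value at $e_j=0$, has second moment at most $C|f_j|^2(\mathbf 1_{i=l}N/p+N/p^2)$. Summing the variances over $j$ and $l$ proves (b).

For (c), write $y^TS^0=\sum_{ij}w_{ij}t_{ij}e_{ij}$, where $t_j$ is the residual of $d_j(y)$ after projection on $\beta$ in $\langle\cdot,\cdot\rangle_j$. This variable has variance one. Since $|y|^2\le C/M$, we have $|t_j|_j^2\le C|f_j|^2/m$. Viewed as a sum over the independent $e_{ijk}$, its terms have fourth moments totalling at most
$$
L\sum_{ij}\frac{(w_{ij}t_{ij}^2)^2}{n_i}\le\frac C{Nm^2}\sum_j|f_j|^4\le\frac CM .
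$$
Lyapunov's theorem applies. ∎

### A.2. Proof of Lemma 3.3

Put $\phi=(\beta+b)/\sqrt p$, $z_j=(e_j-d_j)/\sqrt p$ and $D_j=\operatorname{diag}(w_{ij}/N)_i$. Then
$$
\xi_j=\frac{\phi^TD_jz_j}{\phi^TD_j\phi},\qquad
F=\frac{Np}2\sum_j\Big\{z_j^TD_jz_j-\frac{(\phi^TD_jz_j)^2}{\phi^TD_j\phi}\Big\}.
$$
Both $\phi$ and $z_j$ are affine in $u/\sqrt p$. The norms of $\phi$ and of its derivative are bounded by $C$, those of $z_j$ and of its derivative by $C\tau_j$, and $\phi^TD_j\phi\ge c$. Hence
$$
\|\nabla^k\xi_j\|\le C\tau_jp^{-k/2}\quad(k=0,1,2),\qquad \|\nabla^3F\|\le CNp^{-1/2}\sum_j\tau_j^2 .
$$
Similarly, $\|K_j(\beta+b)\|\le CN$ and $\|K_j(\beta+b)-K_j(\beta)\|\le CN[u]$. Since $\sum_j\tau_j^2\le m\Lambda_1$, part (a) follows.

For (b), let $\mathsf p(t)$ and $\mathsf q(t)$ be the two factors in braces in (6), evaluated at $tu$. On $[0,1]$ we have $|\mathsf q^{(k)}|\le C\tau_j[u]^k$ for $k\le2$, and
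$$
|\mathsf p|\le|e_{ij}|+C\tau_j(1+|u_i|),\quad
|\mathsf p'|\le C\tau_j(|u_i|+[u]),\quad
|\mathsf p''|\le C\tau_j[u](|u_i|+[u]).
$$
Thus $|(\mathsf{pq})''|\le C\tau_j(\tau_j+|e_{ij}|)[u](|u_i|+[u])$, and Taylor's formula gives (b).

For (c), the $j$th term of $\Pi$ equals, up to a constant,
$$
\frac12\log\Big\{\frac{(1+b_1)^2}{n\sigma_{x_j}^2}+\phi^TD_j\phi\Big\}-\log(1+b_1).
$$
Its second derivative in $(b_1,\phi)$ is bounded. Also $|y^T\nabla\hat x_j|\le C\tau_j(|y_1|+[y])$, and the denominators in $\Omega$ are at least $1/L$. Summing over $j$ proves (c). ∎

### A.3. Proof of Lemma 3.4

By passing to subsequences, it suffices to treat $n\to\infty$ and constant $n$.

*The case $n\to\infty$.* Latała (2005) proved that a matrix $\mathsf E$ with independent centered entries satisfies
$$
\mathbb E\|\mathsf E\|\le C\Big\{\max_i\Big(\sum_j\mathbb E\mathsf E_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb E\mathsf E_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb E\mathsf E_{ij}^4\Big)^{1/4}\Big\}.
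$$
For $\mathsf E=(w_{ij}e_{ij})$ this gives
$$
\|\mathsf E\|^2=O_p\big(N(m+p)\big). \tag{25}
$$

Let $D$ be the fitted mean matrix minus the true one. It has rank at most three. Every parameter value has $|\beta|_j^2\ge w_{1j}$, so $\Pi(\theta)-\inf\Pi\le\frac m2\log(Cp)$. Comparing $\Psi$ at its minimizer and at the truth, we get
$$
cN|D|^2\le2\sqrt3\,\|\mathsf E\|\,|D|+\iota m\log(Cp).
$$
Hence $|D|^2/(mp)=O_p(1/n+1/M+\iota/N)=o_p(1)$.

Regress the fitted columns on $f_j$ by ordinary least squares. The coefficients are $(\alpha+a',\beta+b')$, where $u'=(a',b')$ satisfies $[u']^2\le C|D|^2/(mp)$. The intercept lies on the fitted line, and the slope, being nonzero, is a direction of that line. So $u'$ represents it. Define $\hat u$ by
$$
\beta+\hat b=\frac{\beta+b'}{1+\beta^Tb'/|\beta|^2},\qquad \hat a=a'-\frac{\beta^Ta'}{|\beta|^2}(\beta+\hat b).
$$
It represents the same line, lies in $\mathcal U$, and has $[\hat u]=o_p(1)$.

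Suppose now that $\iota=1$, and let $u''$ be $\hat u$ with its first block set to zero. Bound $F(u'')$ from above by keeping the values $\xi_j(\hat u)$, so that only the residuals of laboratory 1 change. Since $N\to\infty$, Lemma 3.3(a) gives $m^{-1}\sum_j(e_{1j}^2+\xi_j(\hat u)^2)=o_p(1)$. Therefore
$$
F(u'')-F(\hat u)\le-cM|\hat u_1|^2+o_p(M)|\hat u_1| .
$$
The norms $|\beta+b''|_j$ and $|\beta+\hat b|_j$ are comparable, so $\Pi(u'')-\Pi(\hat u)\le Cm(1+|\hat u_1|)$. The sum of the two differences is nonnegative by minimality, and $m=o(M)$. Hence $\hat u_1=o_p(1)$.

*The case of constant $n$.* Here $\iota=0$ and $m\to\infty$, and we may take $p$ constant. Describe a line by a unit direction $\phi$ and a point $\alpha+a$ with $a\perp\phi$. Then
$$
2F=\sum_j(e_j+x_j\beta-a)^TK_j(\phi)(e_j+x_j\beta-a).
$$
The matrices $K_j(\phi)$ are uniformly bounded and uniformly Lipschitz on the sphere, and $\mathbb Ee_j^TK_j(\phi)e_j=p-1$. Chebyshev's inequality on finite nets of the sphere gives, uniformly over lines,
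$$
\frac{2F}m=p-1+\frac1m\sum_j(x_j\beta-a)^TK_j(\phi)(x_j\beta-a)+o_p(1)(1+|a|).
$$
The middle term vanishes at the true line. By (C2), it is at least $c\{|a|^2+|\beta-(\phi^T\beta)\phi|^2\}$. So the minimizing line converges in probability to the true one, and the normalization above gives $\hat u$. ∎

## References

Aoki, R., Leão, D., Bustamante, J. P. M. and Vilca Labra, F. (2020). Data analysis for proficiency testing. arXiv:2011.00640.

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica* 71, 135–171.

Chen, M., Fernández-Val, I. and Weidner, M. (2021). Nonlinear factor models for network and panel data. *J. Econometrics* 220, 296–324.

Fan, J., Yan, Y. and Zheng, Y. (2024). When can weak latent factors be statistically inferred? arXiv:2407.03616.

Gleser, L. J. (1981). Estimation in a multivariate "errors in variables" regression model: large sample results. *Ann. Statist.* 9, 24–44.

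Gregory, A. W. and Veall, M. R. (1985). Formulating Wald tests of nonlinear restrictions. *Econometrica* 53, 1465–1468.

Hawkins, D. M. and Kraker, J. J. (2026). Multiple instrument methods comparison by precision weighted Deming regression. arXiv:2607.11776.

Huang, C. and Gu, Y. (2026). From good starts to optimal inference: generalized latent factor models with missing data. arXiv:2609.11740.

Janson, S. (1997). *Gaussian Hilbert Spaces.* Cambridge University Press.

Kleibergen, F. (2002). Pivotal statistics for testing structural parameters in instrumental variables regression. *Econometrica* 70, 1781–1803.

Koltchinskii, V. and Xia, D. (2016). Perturbation of linear forms of singular vectors under Gaussian noise. In *High Dimensional Probability VII*, 397–423. Birkhäuser.

Kukush, A. and Van Huffel, S. (2004). Consistency of elementwise-weighted total least squares estimator in a multivariate errors-in-variables model $AX=B$. *Metrika* 59, 75–97.

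Latała, R. (2005). Some estimates of norms of random matrices. *Proc. Amer. Math. Soc.* 133, 1273–1282.

Li, H., Lindsay, B. G. and Waterman, R. P. (2003). Efficiency of projected score methods in rectangular array asymptotics. *J. R. Stat. Soc. B* 65, 191–208.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16, 1–32.

Pinto, D. L., Aoki, R. and Silva, G. F. (2009). Statistical analysis of proficiency testing results under elliptical distributions. *Comput. Statist. Data Anal.* 53, 1427–1439.

Sartori, N. (2003). Modified profile likelihoods in models with stratum nuisance parameters. *Biometrika* 90, 533–549.

Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *Ann. Statist.* 8, 1375–1381.

Yan, Y., Chen, Y. and Fan, J. (2024). Inference for heteroskedastic PCA with missing data. *Ann. Statist.* 52, 729–756.
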